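\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\Exp}{Exp}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\kk}{\mathfrak{k}}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Hl}{\vec{H}}
\newcommand{\Hv}{\Hl_{\mathrm{vert}}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Symmetries of the exponential map on Lie groups:\\ existence and sub-Riemannian rigidity}
\author{Claude}
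\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A.\,V.~Podobryaev proved that an automorphism or anti-automorphism preserving a left-invariant Hamiltonian induces a symmetry of the exponential map, if the generic coadjoint stabilizer is connected and at most one-dimensional. We remove this assumption and prove converse statements for sub-Riemannian problems. Under a condition on brackets of length two, valid for all Carnot groups and all proper distributions of rank two or three, no other Hamiltonian-preserving symmetry of the vertical subsystem, linear or not, extends by the same formulas. On any sub-Riemannian Lie group, the nilpotent approximation of a cost-preserving symmetry is determined by its action on the first two layers. It is an automorphism or an anti-automorphism whenever an explicit polynomial is irreducible. On Carnot groups of step two we find all such approximations, and some of them are of neither kind.
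\end{abstract}

\section*{Introduction}

Consider a left-invariant optimal control problem on a connected Lie group $G$ with Lie algebra $\g$. Assume that the maximized normal Hamiltonian $H$ of the Pontryagin maximum principle is smooth and that its Hamiltonian vector field $\Hl$ is complete. After trivializing $T^*G$ by left shifts we have $H\in C^\infty(\g^*)$, and normal extremals are the solutions of the system~\cite{agrachev-sachkov}
\begin{equation}
\label{eq-system}
\dot g = dL_g\, d_pH, \qquad \dot p = \Hv(p) = p\circ\ad (d_pH).
\end{equation}
The second equation is \emph{the vertical subsystem}. If $g(0)=\id$, then $p(t)=p(0)\circ\Ad g(t)$. \emph{The exponential map} is given by $\Exp(p(0),t)=g(t)$, and the cost of this trajectory is $\int_0^t (p(d_pH)-H(p))\,d\tau$.

\begin{definition}
Following~\cite{podobryaev}, we call a pair $(s,S)$ \emph{a symmetry of the exponential map} if $S$ is a diffeomorphism of $G$, $s$ is a diffeomorphism of $\W\times\R_+$ for some open dense set $\W\subset\g^*$, and $\Exp\circ s=S\circ\Exp$. The symmetry is \emph{cost-preserving} if $s$ changes neither the time nor the cost.
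\end{definition}

Let a trajectory end at a fixed point of a cost-preserving symmetry and differ from the symmetric trajectory. Then its endpoint is a Maxwell point, which gives an upper bound for the cut time. For this purpose symmetries were computed by hand in many sub-Riemannian problems, among them:
\begin{enumerate}
\item the nilpotent problem with growth vector $(3,6)$ (O.~Myasnichenko~\cite{myasnichenko});
\item the generalized Dido problem and the rolling sphere (Yu.\,L.~Sachkov~\cite{sachkov-dido,sachkov-sphere});
\item the Engel group (A.\,A.~Ardentov, Yu.\,L.~Sachkov~\cite{ardentov-sachkov});
\item three-dimensional solvable groups (I.~Moiseev, Yu.\,L.~Sachkov~\cite{moiseev-sachkov}; A.~Da~Silva, L.~Grama, D.\,D.~Novaes, M.~Quispe Tusco~\cite{dasilva}).
\end{enumerate}

The general result is due to A.\,V.~Podobryaev~\cite[Theorem~1]{podobryaev}; see also~\cite{podobryaev-nd}, and~\cite{podobryaev-maxwell} on Maxwell points. He extends to the exponential map those symmetries of the vertical subsystem that preserve $H$ and come from an automorphism or an anti-automorphism. For anti-automorphisms he assumes that the generic stabilizer of the coadjoint action is connected and has dimension at most one. This assumption fails for the problems in items~1--3.

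We show by an elementary argument that no assumption on stabilizers is needed. Our main subject is the next question: are there other symmetries? We study it for sub-Riemannian problems. The closest rigidity result known to us says that isometries of Carnot groups are affine (U.~Hamenst\"adt~\cite{hamenstadt}; E.~Le~Donne, A.~Ottazzi~\cite{ledonne-ottazzi}). It does not apply here. A cost-preserving symmetry is only known to preserve the distance from one point, and it need not preserve the distribution, as the map $g\mapsto g^{-1}$ shows.

The results are stated in Section~\ref{sec-results} and proved in Sections~\ref{sec-existence}--\ref{sec-converse}. Section~\ref{sec-step-two} treats Carnot groups of step two and contains examples.

\section{\label{sec-results}The main results}

For an invertible operator $\sigma$ on $\g$ and $p\in\g^*$ put $\sigma_*p=p\circ\sigma^{-1}$. Let $\psi$ be a diffeomorphism of an open dense set $\W\subset\g^*$ that is invariant under the flow $e^{t\Hv}$. We call $\psi$ \emph{a symmetry of the vertical subsystem} if $H\circ\psi=H$ and $\psi$ takes $\Hv$ to $\Hv$ (type~(a)) or to $-\Hv$ (type~(b)). Put
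\begin{equation}
\label{eq-s}
s_\psi(p,t)=
\begin{cases}
(\psi(p),t) & \text{for type (a)},\\
(\psi(e^{t\Hv}p),t) & \text{for type (b)}.
\end{cases}
\end{equation}

\begin{theorem}
\label{th-existence}
Let $G$ be any connected Lie group and $H$ a smooth left-invariant Hamiltonian with complete flow. Let $S$ be an automorphism (an anti-automorphism) of $G$ such that $H\circ\sigma_*=H$, where $\sigma=d_{\id}S$. Then $\sigma_*$ is a symmetry of the vertical subsystem of type~{\rm(a)} (of type~{\rm(b)}), and $(s_{\sigma_*},S)$ is a cost-preserving symmetry of the exponential map with $\W=\g^*$.
\end{theorem}

Replacing $S$ by $S^{-1}$ gives the formulas of~\cite[Theorem~1]{podobryaev}.

Now let $G$ be \emph{a sub-Riemannian Lie group}. This means that $G$ is connected and that a subspace $\Delta$ generating the Lie algebra $\g$ is given, together with a scalar product on $\Delta$. Then $H(p)=\frac12\bigl|p|_\Delta\bigr|^2$. Denote by $d(g)$ the sub-Riemannian distance from $\id$ to $g$.

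Put $\Delta^0=0$, $\Delta^1=\Delta$, $\Delta^{j+1}=\Delta^j+[\Delta,\Delta^j]$ and $\g_j=\Delta^j/\Delta^{j-1}$. The simply connected group $\widehat G$ with the graded Lie algebra $\bigoplus\g_j$ and the horizontal space $\g_1=\Delta$ is \emph{the nilpotent approximation} of $G$. Groups of this form are called \emph{Carnot groups}. We identify them with their Lie algebras by $\exp$. The dilation $\delta_\varepsilon$ multiplies the layer $\g_j$ by $\varepsilon^j$. We fix complements to $\Delta^{j-1}$ in $\Delta^j$ (the layers, if $G$ is a Carnot group). Then exponential coordinates identify neighborhoods of the identity in $G$ and in $\widehat G$.

For $\theta\in\g_2^*$ define a skew-symmetric operator $J_\theta$ on $\Delta$ and a polynomial $\chi$ by
$$
\langle J_\theta X,Y\rangle=\theta([X,Y]),\qquad \chi(\theta)=\det(1+J_\theta).
$$

\begin{theorem}
\label{th-all}
Let $G$ be a sub-Riemannian Lie group. Let $(s,S)$ be a cost-preserving symmetry of the exponential map or, more generally, let $S$ be a diffeomorphism of $G$ with $d\circ S=d$. Then the limit $\widehat S=\lim_{\varepsilon\to0}\delta_\varepsilon^{-1}\circ S\circ\delta_\varepsilon$ exists and is a polynomial diffeomorphism of $\widehat G$ with the following properties.\\
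{\rm(1)} It acts on the first two layers by an orthogonal operator $A$ on $\g_1$ and a linear operator $B$ on $\g_2$ such that
\begin{equation}
\label{eq-squares}
A^{-1}J_\theta^2A=J_{B^*\theta}^2\qquad\text{for all }\theta\in\g_2^*.
\end{equation}
{\rm(2)} It is uniquely determined by $(A,B)$. It is an automorphism of $\widehat G$ if and only if $A^{-1}J_\theta A=J_{B^*\theta}$ for all $\theta$, and an anti-automorphism if and only if $A^{-1}J_\theta A=-J_{B^*\theta}$ for all $\theta$.\\
{\rm(3)} If $\chi$ is irreducible over $\R$, then $\widehat S$ is an automorphism or an anti-automorphism.
\end{theorem}

In particular, on a Carnot group of any step with irreducible $\chi$, every such map $S$ that commutes with dilations is given by Theorem~\ref{th-existence}. For symmetries of the form~\eqref{eq-s} we describe the map $S$ itself.

\begin{theorem}
\label{th-converse}
Let $G$ be a sub-Riemannian Lie group satisfying at least one of the conditions:\\
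{\rm(i)} the linear span $[\Delta,\Delta]$ meets $\Delta$ only at zero;\\
{\rm(ii)} no nonzero skew-symmetric operator on $\Delta$ anticommutes with all $J_\theta$.\\
Let $\psi$ be a symmetry of the vertical subsystem of type~{\rm(a)} (of type~{\rm(b)}), not necessarily linear. Then $(s_\psi,S)$ is a symmetry of the exponential map if and only if $S$ is an automorphism (an anti-automorphism) of $G$ and $\psi=(d_{\id}S)_*$ on $\W$.
\end{theorem}

\begin{remark}
Condition~(i) holds for every Carnot group. Condition~(ii) holds if some $J_\theta$ has simple spectrum. Indeed, a skew-symmetric operator anticommuting with $J_\theta$ preserves the eigenspaces of $J_\theta^2$. It vanishes on the kernel, which is at most a line. On the other eigenspaces, which are planes, it is proportional to $J_\theta$ and so vanishes too. Some condition is needed in Theorem~\ref{th-all}\,(3) and in Theorem~\ref{th-converse}, see Example~\ref{ex-products}.
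\end{remark}

The injective map $\theta\mapsto J_\theta$ identifies $\g_2^*$ with a subspace $U\subset\so(\Delta)$.

\begin{corollary}
\label{crl-cases}
Let $\Delta\ne\g$. The polynomial $\chi$ is irreducible and condition~{\rm(ii)} holds in each of the following cases:\\
{\rm(1)} $\dim\Delta\leqslant3$;\\
{\rm(2)} $U=\so(\Delta)$, in particular for free Carnot groups of any rank and step;\\
{\rm(3)} $\dim U\geqslant2$ and $U$ belongs to a certain open dense subset of the Grassmannian.
\end{corollary}

\begin{proof}
In all three cases $U$ contains an operator with simple spectrum, which gives~(ii). In case~(1) the polynomial $\chi$ has degree two and no real zeros.

So let $r=\dim\Delta\geqslant3$, and consider $\det(1+J)$ on $\so_r(\C)$. Its irreducible factors, normalized to equal $1$ at zero, are invariant under the connected group $\mathrm{SO}_r(\C)$. Hence their restrictions to a Cartan subalgebra are nonconstant and Weyl-invariant. There $\det(1+J)=\prod_j(1+i\lambda_j)(1-i\lambda_j)$, and the Weyl group permutes these linear factors transitively. Thus $\det(1+J)$ is irreducible over $\C$, which proves~(2).

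The projection of the hypersurface $\det(1+J)=0$ to $\mathbb P(\so_r(\C))$ is dominant. Bertini's theorem~\cite[Theorem~3.3.1]{lazarsfeld} says that, under a dominant morphism of an irreducible variety to a projective space, a general linear subspace of positive dimension has irreducible preimage. So for $U$ in a nonempty Zariski open set $\chi$ is a power of an irreducible polynomial. The exponent is $1$, since $U$ contains an operator with simple spectrum. The real points of this Zariski open set are open and dense in the real Grassmannian.
\end{proof}

\begin{corollary}
\label{crl-finite}
Let $\Gamma$ be a finite group of diffeomorphisms of a sub-Riemannian Lie group that preserve $d$. Then the homomorphism $S\mapsto(A,B)$ is injective on $\Gamma$. If $\dim\Delta=2$, then $\Gamma$ embeds in $\mathrm O_2\times\mathbb Z_2$. If the growth vector begins with $(2,3,4)$, then $|\Gamma|\leqslant8$.
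\end{corollary}

\begin{proof}
If $A$ and $B$ are identities, then $\widehat S=\id$ by Theorem~\ref{th-all}. Hence $d_{\id}S$ is block triangular with identity diagonal blocks. It has finite order, so it is the identity. As $S$ preserves a Riemannian metric, obtained by averaging, we get $S=\id$. In rank two, \eqref{eq-squares} gives $B=\pm1$. In the last case $\widehat S$ is an (anti-)automorphism, so $A$ preserves the line $\{X\in\g_1 \mid [X,\g_2]=0\}$. This leaves four possibilities for $A$.
\end{proof}

Thus the group of eight symmetries of the Engel group found in~\cite{ardentov-sachkov} cannot be enlarged to a bigger finite group preserving $d$.

\section{\label{sec-existence}Proof of Theorem~\ref{th-existence}}

We run the control backwards. This is the substitution made in coordinates in~\cite{sachkov-dido,moiseev-sachkov} and in other particular problems.

Differentiating $H\circ\sigma_*=H$ gives $d_{\sigma_*p}H=\sigma\, d_pH$. In particular, $\sigma_*$ preserves the running cost $p(d_pH)-H(p)$. Let $(g(\tau),p(\tau))$ solve~\eqref{eq-system} with $g(0)=\id$, and put $u(\tau)=d_{p(\tau)}H$. We have $\sigma[X,Y]=\pm[\sigma X,\sigma Y]$, where the upper sign corresponds to an automorphism. Therefore
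$$
\frac{d}{d\tau}(\sigma_*p)(\sigma X)=p([u,X])=\pm(\sigma_*p)([\sigma u,\sigma X]),\qquad X\in\g.
$$
So $\sigma_*$ takes $\Hv$ to $\pm\Hv$.

If $S$ is an automorphism, then $S(g(\tau))$ has left-trivialized velocity $\sigma u(\tau)$. Hence $(S(g(\tau)),\sigma_*p(\tau))$ solves~\eqref{eq-system}, as required.

If $S$ is an anti-automorphism, fix $t$ and put
$$
\tilde g(\tau)=S(g(t))\,S(g(t-\tau))^{-1},\qquad \tilde p(\tau)=\sigma_*p(t-\tau).
$$
The map $g\mapsto S(g)^{-1}$ is an automorphism with differential $-\sigma$. So the left-trivialized velocity of $\tilde g$ is $\sigma u(t-\tau)=d_{\tilde p(\tau)}H$, and $(\tilde g,\tilde p)$ solves~\eqref{eq-system}. Since $\tilde g(0)=\id$ and $\tilde g(t)=S(g(t))$, we obtain $\Exp(\sigma_*p(t),t)=S(g(t))$. In both cases the cost is unchanged and $s_{\sigma_*}$ is a diffeomorphism of $\g^*\times\R_+$. $\Box$

\section{\label{sec-all}Proof of Theorem~\ref{th-all}}

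From now on all groups are sub-Riemannian, and $d$ denotes the distance from the identity in the group at hand. It is continuous, closed balls are compact, and minimizers exist. The map $\Exp$ is analytic, and $\Exp(p,t)=\Exp(tp,1)$ for all real $t$. The geodesic $\gamma_p(t)=\Exp(p,t)$ has speed $\sqrt{2H(p)}$, and its control $u_p(t)\in\Delta$ is given by
\begin{equation}
\label{eq-control}
\langle u_p(t),X\rangle=p\bigl((\Ad\gamma_p(t))X\bigr),\qquad X\in\Delta.
\end{equation}
If the control of a curve $\gamma$ with $\gamma(0)=\id$ is varied by $v(t)$, then the variation of $\gamma(1)$, moved to $\g$ by the right shift, equals
\begin{equation}
\label{eq-variation}
\int_0^1(\Ad\gamma(t))\,v(t)\,dt.
\end{equation}
For these standard facts see~\cite{abb}. We also use two known theorems.

\medskip
\noindent\textbf{(A)} (A.\,A.~Agrachev~\cite[Theorem~1]{agrachev}, \cite[Theorem~11.8]{abb}.) Call $g$ \emph{a smooth point} if $g=\Exp(p,1)$, where $p$ is a regular point of $\Exp(\cdot,1)$ and $\gamma_p|_{[0,1]}$ is the only minimizer from $\id$ to $g$. Smooth points form an open dense subset of $G$.

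\smallskip
\noindent\textbf{(B)} (J.~Mitchell~\cite{mitchell}, A.~Bella\"iche~\cite{bellaiche}; see~\cite{jean} for exponential coordinates.) The ratio of the distance from $\id$ to $\exp\xi$ in $G$ and the distance from $\id$ to $\xi$ in $\widehat G$ tends to $1$ as $\xi\to0$.
\medskip

By~(A), for any dense set $\W\subset\g^*$ and any $g\in G$ there are covectors
\begin{equation}
\label{eq-approx}
p_n\in\W\quad\text{with}\quad \Exp(p_n,1)\to g,\quad \sqrt{2H(p_n)}\to d(g).
\end{equation}

\begin{lemma}
\label{lem-distance}
If $(s,S)$ is a cost-preserving symmetry, then $d\circ S=d$.
\end{lemma}

\begin{proof}
For the sequence~\eqref{eq-approx} we have $d(S\Exp(p_n,1))\leqslant\sqrt{2H(p_n)}$, so $d(S(g))\leqslant d(g)$. The same applies to the inverse symmetry.
\end{proof}

\begin{definition}
A smooth map $F$ between sub-Riemannian Lie groups is \emph{short} if $d(F(g))\leqslant d(g)$ for all $g$. A map between Carnot groups is \emph{homogeneous} if it is polynomial and commutes with dilations. A polynomial $f$ has \emph{weight} $m$ if $f\circ\delta_\varepsilon=\varepsilon^mf$.
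\end{definition}

\begin{lemma}
\label{lem-blowup}
For a short map $F:G\to G'$ the maps $\delta_\varepsilon^{-1}\circ F\circ\delta_\varepsilon$ converge locally uniformly, as $\varepsilon\to0$, to a short homogeneous map $\widehat F:\widehat G\to\widehat{G'}$. The operation $F\mapsto\widehat F$ respects composition.
\end{lemma}

\begin{proof}
We have $F(\id)=\id$. By~(B), for the distances of the nilpotent approximations,
$d(\delta_\varepsilon^{-1}F(\delta_\varepsilon\xi))\leqslant(1+o(1))\,d(\xi)$.
So the component of $F(\delta_\varepsilon\xi)$ in the $j$-th layer is $O(\varepsilon^j)$. Hence the Taylor series of this component of $F$ has no terms of weight less than $j$, and the rescaled component converges locally uniformly to the sum of the terms of weight $j$. The other assertions follow by passing to the limit.
\end{proof}

For a Carnot group $G$ denote by $G_{(m)}$ its quotient by the layers of degree greater than $m$. The function $d$ on $G_{(m)}$ is the minimum of $d$ over the fibers of $G\to G_{(m)}$. Therefore a short homogeneous map $F:G\to G'$ induces short homogeneous maps $F_{(m)}:G_{(m)}\to G'_{(m)}$.

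\begin{lemma}
\label{lem-two-layers}
Let $F:G\to G'$ be a short homogeneous map such that $A=F_{(1)}$ is a linear isometry. Then $F_{(2)}(x,z)=(Ax,Bz)$ with $B$ linear, and
$$
|J_{B^*\kappa}x|\leqslant|J_\kappa Ax|\qquad\text{for all } x\in\g_1,\ \kappa\in(\g'_2)^*.
$$
\end{lemma}

\begin{proof}
By homogeneity $F_{(2)}(x,z)=(Ax,Bz+C(x))$ with $C$ quadratic. We have $d(x,z)\geqslant|x|$, with equality exactly for $z=0$. Shortness at $(x,0)$ gives $C=0$.

Put $\Psi(x,\theta)=\inf_z\bigl(\frac12d(x,z)^2-\theta(z)\bigr)$. The horizontal lift of a path $tx+\xi(t)$ in $\g_1$ with $\xi(0)=\xi(1)=0$ ends at $z=\int_0^1([\xi,x]+\frac12[\xi,\dot\xi])\,dt$. Thus
$$
\Psi(x,\theta)=\frac12|x|^2+\inf_\xi\int_0^1\Bigl(\frac12|\dot\xi|^2+\langle J_\theta x,\xi\rangle-\frac12\langle J_\theta\xi,\dot\xi\rangle\Bigr)dt.
$$
The integral of the last term is at most $\|J_\theta\|\int|\dot\xi|^2$ in absolute value. Without this term the infimum is $-|J_\theta x|^2/24$. Hence
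$$
\Psi(x,\varepsilon\theta)=\frac12|x|^2-\frac{\varepsilon^2}{24}|J_\theta x|^2+O(\varepsilon^3).
$$
Shortness gives $\Psi'(Ax,\varepsilon\kappa)\leqslant\Psi(x,\varepsilon B^*\kappa)$, where $\Psi'$ is the same function for $G'$. It remains to compare the terms of order $\varepsilon^2$.
\end{proof}

The main step is to show that the higher layers give no additional freedom.

\begin{proposition}
\label{prop-rigidity}
Let $G$ be a Carnot group and $F:G\to G$ a short homogeneous map. If $F_{(1)}$ is orthogonal and $F_{(2)}$ is an automorphism, then $F$ is an automorphism.
\end{proposition}

We need two lemmas.

\begin{lemma}
\label{lem-flow}
Let $Y$ be a smooth vector field on $G$ such that $\lambda(Y)=0$ for all $\lambda\in\Lambda=e^{\Hl}(T^*_{\id}G)$. Then $d$ is constant along the trajectories of $Y$.
\end{lemma}

\begin{proof}
The set $\Lambda$ is a closed Lagrangian submanifold of $T^*G$. Since $H$ is quadratic on fibers, the Lie derivative of the Liouville form $\vartheta$ along $\Hl$ is $dH$. So $\vartheta|_\Lambda=dH|_\Lambda$. The function $h(\lambda)=\lambda(Y)$ vanishes on $\Lambda$. Hence $\vec h$ is tangent to $\Lambda$, and $dH(\vec h)=\vartheta(\vec h)=h=0$ on $\Lambda$.

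The flow of $\vec h$ is the cotangent lift of the local flow $\Phi_\tau$ of $Y$. Therefore $\Phi_\tau$ takes the endpoint of a normal geodesic from $\id$ to the endpoint of a normal geodesic of the same length. So $d(\Phi_\tau(g))\leqslant d(g)$ for the smooth points $g$ in the domain of $\Phi_\tau$, and by~(A) for all points of this open domain. Apply the same inequality to $\Phi_{-\tau}$.
\end{proof}

\begin{lemma}
\label{lem-key}
Let $K$ be a Carnot group of step $m\geqslant3$ with layers $\kk_j$. Let $f$ be a polynomial of weight $m$ on $K$ such that $f(\Exp(p,1))=0$ for all $p$ annihilating $\kk_m$. Then $f=0$.
\end{lemma}

This is false for $m=2$: the vertical coordinate of the Heisenberg group vanishes on horizontal lines through the identity.

\begin{proof}
Put $\bar K=K_{(m-1)}$. The geodesics $\gamma_p$ with $p|_{\kk_m}=0$ are the horizontal lifts of the normal geodesics of $\bar K$. The polynomial $f$ is the sum of a linear form $\ell$ on $\kk_m$ and a polynomial on $\bar K$. If $\ell=0$, then $f=0$ by~(A). Assume that $\ell\ne0$. We will find a vector field on $\bar K$ that preserves $d$ and has an unbounded trajectory.

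\emph{Step 1. Two vector fields preserving $d$.} Let $p|_{\kk_m}=0$ and $\gamma=\gamma_p$. The covector $p(t_0)=p\circ\Ad\gamma(t_0)$ also annihilates $\kk_m$, and $\gamma(t_0)^{-1}\gamma(t_1)=\Exp((t_1-t_0)p(t_0),1)$. Thus
\begin{equation}
\label{eq-two-times}
f(\gamma(t_0)^{-1}\gamma(t_1))=0\qquad\text{for all }t_0,t_1\in\R.
\end{equation}
In particular, the polynomial $f(g)+f(g^{-1})$ satisfies the hypothesis of the lemma. It does not depend on the last layer, so it is zero. Hence $f$ is odd.

Define $\beta(g)\in\kk_1$ by $\langle\beta(g),X\rangle=\frac{d}{d\tau}\big|_0f(g\exp\tau X)$, $X\in\kk_1$. This map has weight $m-1$, so it is defined on $\bar K$. Since $f$ is odd, $\frac{d}{d\tau}\big|_0f(\exp(\tau X)g)=\langle\beta(g^{-1}),X\rangle$. Let $y\in\bar K$ be the projection of $\gamma(1)$. Differentiating~\eqref{eq-two-times} at $(t_0,t_1)=(0,1)$ gives
$$
\langle\beta(y),u_p(1)\rangle=0,\qquad\langle\beta(y^{-1}),u_p(0)\rangle=0.
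$$
The covector $\lambda=e^{\Hl}p\in T_y^*\bar K$ satisfies $\lambda(dL_yX)=\langle u_p(1),X\rangle$ and $\lambda(dR_yX)=\langle u_p(0),X\rangle$, where $R_y$ is the right shift. By Lemma~\ref{lem-flow}, the flows of the fields
$$
Y_L(y)=dL_y\,\beta(y),\qquad Y(y)=dL_y\,\beta(y)+dR_y\,\beta(y^{-1})
$$
preserve the function $d$ on $\bar K$.

Write $y=y'+z$, where $z\in\kk_{m-1}$ and $y'$ lies in the lower layers. Counting weights gives $\beta(y)=b(y')+Mz$, where $b$ has weight $m-1$ and $M:\kk_{m-1}\to\kk_1$ is linear. In $K$ we have $z\cdot\tau X=z+\tau X+\frac\tau2[z,X]$, and the odd polynomial $f$ has no term bilinear in $z$ and $X$. Therefore
\begin{equation}
\label{eq-M}
\langle Mz,X\rangle=\tfrac12\,\ell([z,X]).
\end{equation}
As $[\kk_{m-1},\kk_1]=\kk_m$, we have $M\ne0$.

\emph{Step 2. An invariant scalar product.} Consider the points $y=\zeta+z$ with $\zeta\in\kk_{m-2}$. If $m\geqslant4$, then $b(\zeta)=0$, because $m-2$ does not divide $m-1$. If $m=3$, then $b$ is quadratic. So in both cases $b$ restricts to a quadratic map $\kk_{m-2}\to\kk_{m-2}$. For $X\in\kk_1$ we have $dL_yX=X+\frac12[\zeta,X]$ and $dR_yX=X-\frac12[\zeta,X]$ in $\bar K$. Hence $Y$ is tangent to $\kk_{m-2}\oplus\kk_{m-1}$ and defines there the system
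$$
\dot\zeta=2b(\zeta),\qquad\dot z=[\zeta,Mz].
$$
Fix $\zeta(0)$. For small $\tau$ the solutions are $(\zeta(\tau),T(\tau)z)$ with invertible linear operators $T(\tau)$, $T(0)=1$. The curves $(\varepsilon\zeta(\varepsilon\tau),T(\varepsilon\tau)z)$ are solutions too. Thus
$$
d(\varepsilon\zeta(\tau)+T(\tau)z)=d(\varepsilon\zeta(0)+z)\qquad\text{for all }\varepsilon>0.
$$
Letting $\varepsilon\to0$, we see that $T(\tau)$ preserves $d|_{\kk_{m-1}}$. The linear maps with this property preserve the compact neighborhood $\{d\leqslant1\}$ of zero and form a compact group. Let $Q$ be a scalar product on $\kk_{m-1}$ invariant under this group. The operator $\dot T(0)$ is skew-symmetric for $Q$, that is,
\begin{equation}
\label{eq-skew}
Q([\zeta,Mz],z)=0\qquad\text{for all }\zeta\in\kk_{m-2},\ z\in\kk_{m-1}.
\end{equation}

Let $z_0$ maximize $|Mz|$ on the sphere $Q(z,z)=1$, and put $a=Mz_0\ne0$. Then $\langle Mz,a\rangle=|a|^2Q(z,z_0)$ for all $z$. Take $z=[\zeta,a]$. From~\eqref{eq-M} and~\eqref{eq-skew} we get $\ell([[\zeta,a],a])=0$. For $\zeta=(\ad a)^{m-3}X$ this reads
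\begin{equation}
\label{eq-a}
\ell\bigl((\ad a)^{m-1}X\bigr)=0\qquad\text{for all }X\in\kk_1.
\end{equation}

\emph{Step 3. The equality $b(a)=0$.} Define $\mu\in\kk^*$ by $\mu(\xi)=\frac{d}{d\tau}\big|_0f(\exp(\tau\xi)\exp a)$. Then $\mu|_{\kk_m}=\ell$. Let $q\in\kk^*$ vanish on $\kk_m$ and agree with $\mu$ on the other layers. By~\eqref{eq-a} we can define $v(t)\in\kk_1$ by
$$
\langle v(t),X\rangle=\mu(e^{t\ad a}X)=q(e^{t\ad a}X),\qquad X\in\kk_1.
$$
Let $p_0$ equal $\langle a,\cdot\rangle$ on $\kk_1$ and vanish on the other layers. This covector is invariant under the coadjoint action, and $\gamma_{p_0}(t)=\exp ta$. By~\eqref{eq-control} the derivative of the control $u_{p_0+\varepsilon q}$ at $\varepsilon=0$ is $v$. The covectors $p_0+\varepsilon q$ annihilate $\kk_m$, so~\eqref{eq-variation} gives
$$
0=\frac{d}{d\varepsilon}\Big|_0f(\Exp(p_0+\varepsilon q,1))=\int_0^1\mu(e^{t\ad a}v(t))\,dt=\int_0^1|v(t)|^2dt.
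$$
Hence $b(a)=\beta(\exp a)=v(1)=0$.

\emph{Step 4.} Now $\beta(\tau a+z_0)=\tau^{m-1}b(a)+Mz_0=a$. So the curve $\tau a+z_0=\exp(z_0)\exp(\tau a)$ in $\bar K$ is a trajectory of $Y_L$. Along it $d\geqslant|\tau||a|$, which contradicts Step~1.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-rigidity}]
By induction on the step we may assume that $G$ has step $m\geqslant3$ and that $\alpha=F_{(m-1)}$ is an automorphism of $\bar G=G_{(m-1)}$. It is an isometry, since $A=F_{(1)}$ is orthogonal. Let $K\subset G\times G$ be the Carnot group generated by the first layer $\{(X,AX) \mid X\in\g_1\}$ with the norm $|X|$. For $j<m$ its $j$-th layer is the graph of $\alpha|_{\g_j}$. So the first projection identifies $K_{(m-1)}$ with $\bar G$, and
$$
D(g_1,g_2)=F(g_1)-g_2,\qquad (g_1,g_2)\in K,
$$
is a polynomial map of weight $m$ with values in $\g_m$.

Let $y$ be a smooth point of $\bar G$, with minimizer $\gamma$ and covector $p$. Let $(g_1,g_2)=\Exp(p,1)$ be the endpoint of the lift of $\gamma$ to $K$. Then $g_1$ and $g_2$ are the endpoints of the lifts of $\gamma$ and $\alpha\circ\gamma$ to $G$. The point $F(g_1)$ lies over $\alpha(y)$, and
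$$
d(F(g_1))\leqslant d(g_1)=d(y)=d(\alpha(y)).
$$
So a minimizer from $\id$ to $F(g_1)$ projects to a minimizer from $\id$ to $\alpha(y)$. The only such minimizer is $\alpha\circ\gamma$. Therefore $F(g_1)=g_2$.

Thus the analytic map $p\mapsto D(\Exp(p,1))$, defined on the annihilator of the last layer of $K$, vanishes at the covectors of all smooth points of $\bar G$. Its zero set has positive measure, because the image of this set in $\bar G$ has interior points. So the map vanishes identically, and $D=0$ by Lemma~\ref{lem-key}. Since $K$ projects onto the first factor, the graph of $F$ is the subgroup $K$. Hence $F$ is a homomorphism. It is bijective on the first layer, so it is an automorphism.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-all}]
By Lemmas~\ref{lem-distance} and~\ref{lem-blowup}, the map $\widehat S$ exists, is short and homogeneous, and has a short homogeneous inverse. So $A$ is orthogonal. Lemma~\ref{lem-two-layers}, applied to $\widehat S$ and to its inverse, gives $|J_\theta Ax|=|J_{B^*\theta}x|$ for all $x$ and $\theta$. This is~\eqref{eq-squares}, and~(1) is proved.

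The identity $A^{-1}J_\theta A=J_{B^*\theta}$ means that $[AX,AY]=B[X,Y]$, i.e., that $\widehat S_{(2)}$ is an automorphism. By Proposition~\ref{prop-rigidity} this holds if and only if $\widehat S$ is an automorphism. For anti-automorphisms apply this to the composition of $\widehat S$ with the inversion, which has the pair $(-A,-B)$. If $\widehat S_1$ and $\widehat S_2$ have the same pair, then $\widehat S_2^{-1}\circ\widehat S_1$ is an automorphism that fixes $\g_1$ pointwise, so it is the identity. This proves~(2).

Let $\chi$ be irreducible. The substitution $\theta\mapsto t\theta$ is an automorphism of the ring $\R[\theta,t,t^{-1}]$, and $t$ does not divide $\chi(t\theta)$. So $\chi(t\theta)$ is irreducible in $\R[\theta,t]$. By Gauss's lemma it is irreducible, hence separable, as a polynomial in $t$ over $\R(\theta)$. Thus for generic $\theta$ the nonzero eigenvalues of $J_\theta$ are simple.

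Put $J'_\theta=AJ_{B^*\theta}A^{-1}$ and $J^\pm_\theta=\frac12(J_\theta\pm J'_\theta)$. By~\eqref{eq-squares} the skew-symmetric operator $J'_\theta$ has the same square as $J_\theta$. So it vanishes on $\ker J_\theta$ and preserves the other eigenspaces of $J_\theta^2$. For generic $\theta$ these are planes, and $J'_\theta=\pm J_\theta$ on each of them. Therefore $J_\theta^+J_\theta^-=0$ for generic, and then for all, $\theta$. It follows that
$$
\chi(\theta)=\det(1+J_\theta^+)\det(1+J_\theta^-).
$$
One of these polynomial factors is identically $1$. But $\det(1+J)>1$ for every nonzero skew-symmetric $J$. So $J^+\equiv0$ or $J^-\equiv0$, and~(3) follows from~(2).
\end{proof}

\section{\label{sec-converse}Proof of Theorem~\ref{th-converse}}

Sufficiency is Theorem~\ref{th-existence}. Let $(s_\psi,S)$ be a symmetry. It is cost-preserving because $H\circ\psi=H$. So $d\circ S=d$ by Lemma~\ref{lem-distance}. For type~(a) we have
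\begin{equation}
\label{eq-type-a}
S(\Exp(p,t))=\Exp(\psi(p),t),\qquad \psi(e^{t\Hv}p)=e^{t\Hv}\psi(p),\qquad p\in\W,\ t>0.
\end{equation}
Theorem~\ref{th-existence} for the inversion gives $\Exp(q,t)^{-1}=\Exp(-e^{t\Hv}q,t)$. Hence for type~(b) the equalities~\eqref{eq-type-a} hold for the maps $g\mapsto S(g)^{-1}$ and $-\psi$, which also preserve $d$ and $H$. So it suffices to deduce from~\eqref{eq-type-a} that $S$ is an automorphism and $\psi=\sigma_*$, where $\sigma=d_{\id}S$.

Differentiating the first equality at $t=0$ gives $u_{\psi(p)}(0)=\sigma u_p(0)$. Since $\psi$ preserves $H$ and $\W$ is dense, $\sigma$ restricts to an orthogonal operator $A$ on $\Delta$. The second equality now gives
\begin{equation}
\label{eq-same-control}
u_{\psi(p)}(t)=Au_p(t),\qquad p\in\W,\ t\geqslant0.
\end{equation}
Let $K$ be the connected Lie subgroup of $G\times G$, not necessarily closed, whose Lie algebra is generated by $\{(X,AX) \mid X\in\Delta\}$. Identify this subspace with $\Delta$ by the first projection. Then $K$ is a sub-Riemannian Lie group, and the projections $\pi_1,\pi_2:K\to G$ are short homomorphisms.

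\begin{lemma}
The formula $F(g)=(g,S(g))$ defines a short map $F:G\to K$.
\end{lemma}

\begin{proof}
Take the sequence~\eqref{eq-approx}. By~\eqref{eq-same-control}, the point $F(\Exp(p_n,1))$ is the endpoint of the horizontal curve in $K$ with control $u_{p_n}$. Its length is $\sqrt{2H(p_n)}$. Closed balls of $K$ are compact, so $F(g)\in K$ and $d(F(g))\leqslant d(g)$. A smooth map with values in a Lie subgroup is smooth as a map to this subgroup.
\end{proof}

Let $\kk_2$ be the second layer of $\widehat K$. By Lemmas~\ref{lem-blowup} and~\ref{lem-two-layers} we have $\widehat F_{(2)}(x,z)=(x,Ez)$ with a linear map $E:\g_2\to\kk_2$. The maps $\widehat\pi_i$ are the graded homomorphisms induced by $\pi_i$. Let $P_i:\kk_2\to\g_2$ be their components. Then $P_1E=1$ and $P_2E=B$, where $(A,B)$ is the pair of $\widehat S$.

\begin{lemma}
\label{lem-onto}
The map $E$ is surjective.
\end{lemma}

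\begin{proof}
Let $\omega\in\kk_2^*$ and $E^*\omega=0$. Let $\kappa=P_i^*\theta$, where $\theta\in\g_2^*$ and $i\in\{1,2\}$. By Lemma~\ref{lem-two-layers},
$$
|J_{E^*\kappa}x|\leqslant|J_\kappa x+\tau J_\omega x|\qquad\text{for all }\tau\in\R,\ x\in\Delta.
$$
For $\tau=0$ this is an equality. Indeed, if $i=1$, then $J_\kappa=J_\theta$ and $E^*\kappa=\theta$. If $i=2$, then $J_\kappa=A^{-1}J_\theta A$ and $E^*\kappa=B^*\theta$, and we use~\eqref{eq-squares}. Therefore
\begin{equation}
\label{eq-orthogonal}
\langle J_{P_i^*\theta}\,x,J_\omega x\rangle=0\qquad\text{for all } x,\ \theta,\ i.
\end{equation}
For $i=1$ this says that $J_\omega$ anticommutes with all $J_\theta$. So $J_\omega=0$ under condition~(ii).

Assume~(i). An element of $\kk_2$ is represented by a vector $\sum_j([X_j,Y_j],[AX_j,AY_j])$ with $X_j,Y_j\in\Delta$. If $P_1$ and $P_2$ annihilate it, then both components of this vector lie in $[\Delta,\Delta]\cap\Delta=0$. So the map $(P_1,P_2)$ is injective, and $\omega=P_1^*\theta_1+P_2^*\theta_2$ for some $\theta_1,\theta_2$. Now~\eqref{eq-orthogonal} gives $|J_\omega x|^2=0$.

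In both cases $J_\omega=0$, and hence $\omega=0$.
\end{proof}

By Lemma~\ref{lem-onto} we have $EP_1=1$. So the short homogeneous map $\widehat F\circ\widehat\pi_1:\widehat K\to\widehat K$ induces the identity of $\widehat K_{(2)}$. By Proposition~\ref{prop-rigidity} it is an automorphism. Hence $\widehat\pi_1$ is injective and $\dim K=\dim G$. The image of the immersion $F$ is then open in $K$. It is also closed, being the set of fixed points of $F\circ\pi_1$. So the graph of $S$ is the subgroup $K$, and $S$ is an automorphism.

Finally, $\sigma_*$ preserves $H$, since $\sigma|_\Delta=A$. By Theorem~\ref{th-existence} and~\eqref{eq-type-a}, the covectors $p\in\W$ and $p'=\sigma_*^{-1}\psi(p)$ define the same geodesic. By~\eqref{eq-control} their difference annihilates all the subspaces $(\Ad\gamma_p(t))\Delta$, $t\in[0,1]$. If $p$ is a regular point of $\Exp(\cdot,1)$, these subspaces span $\g$ by~\eqref{eq-variation}, so $p'=p$. Regular points exist by~(A) and are dense by analyticity. Thus $\psi=\sigma_*$ on $\W$. $\Box$

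\section{\label{sec-step-two}Symmetries of Carnot groups of step two}

In step two the necessary condition~\eqref{eq-squares} is also sufficient. For the distance this is to be expected from the formulas of H.-Q.~Li and Ye~Zhang~\cite{li,li-zhang}, which are built on an even function of $J_\theta$. We give the symmetry of the whole exponential map. It is linear in the covector taken at the middle of the trajectory.

\begin{theorem}
\label{th-step-two}
Let $G$ be a Carnot group of step two. A diffeomorphism $S$ commuting with dilations belongs to a cost-preserving symmetry $(s,S)$ if and only if it is a linear map $\sigma(x,z)=(Ax,Bz)$ with $A$ orthogonal and~\eqref{eq-squares} satisfied. In this case one can take
\begin{equation}
\label{eq-midpoint}
s(p,t)=\bigl(e^{-\frac t2\Hv}\,\sigma_*\,e^{\frac t2\Hv}p,\ t\bigr).
\end{equation}
\end{theorem}

For (anti-)automorphisms formula~\eqref{eq-midpoint} turns into the two formulas~\eqref{eq-s}.

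\begin{proof}
Necessity follows from Theorem~\ref{th-all}, since $S=\widehat S$. For sufficiency, parametrize a geodesic of duration $t$ by $\tau\in[-t/2,t/2]$. Let $(\eta,\theta)\in\g_1\times\g_2^*$ be its covector at $\tau=0$. By~\eqref{eq-system} the control is $e^{\tau J_\theta}\eta$. Put
$$
o(\tau)=\sum_{k\geqslant0}\frac{\tau^{2k+1}}{(2k+1)!}J_\theta^{2k}\eta.
$$
The projection of the geodesic to $\g_1$ is $o(t/2)+o(\tau)+c(\tau)$, where $c$ is even, $\dot c=J_\theta o$ and $c(\pm t/2)=0$. Let $(x,z)$ be the endpoint. Then $x=2o(t/2)$ and $z=\frac12\int[o+c,\dot o+\dot c]\,d\tau$, because the constant term contributes $\frac12[o(t/2),x]=0$. The terms $[o,\dot o]$ and $[c,\dot c]$ are odd, and $\int[c,\dot o]\,d\tau=\int[o,\dot c]\,d\tau$ by parts. Hence
$$
x=2o(t/2),\qquad \kappa(z)=\int_{-t/2}^{t/2}\langle J_\kappa o,J_\theta o\rangle\,d\tau,\qquad\kappa\in\g_2^*.
$$
The map $\sigma_*$ replaces $(\eta,\theta)$ by $(A\eta,\theta')$, where $B^*\theta'=\theta$. By~\eqref{eq-squares} it replaces $o$ by $Ao$. Polarizing~\eqref{eq-squares} in $\theta$ gives $\langle J_\kappa Ao,J_{\theta'}Ao\rangle=\langle J_{B^*\kappa}o,J_\theta o\rangle$. So the new endpoint is $(Ax,Bz)$. The cost $t|\eta|^2/2$ does not change.
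\end{proof}

\begin{example}
For groups of Heisenberg type $J_\theta^2=-|\theta|^2$. Here Theorem~\ref{th-step-two} gives exactly the group $\mathrm O(\g_1)\times\mathrm O(\g_2)$, in agreement with the well-known fact that $d$ depends only on $|x|$ and $|z|$. For the seven-dimensional quaternionic Heisenberg group it has dimension $9$. The maps of Theorem~\ref{th-existence} form a subgroup of dimension at most $6$, since an automorphism is determined by $A$. By Theorem~\ref{th-converse}, none of the remaining maps can be obtained by formulas~\eqref{eq-s}, even from a nonlinear symmetry of the vertical subsystem.
\end{example}

\begin{example}
\label{ex-products}
Let $G=G_1\times G_2$ be a product of two noncommutative sub-Riemannian Lie groups. By Theorem~\ref{th-existence} for $G_2$, the map $S(g_1,g_2)=(g_1,g_2^{-1})$ belongs to a cost-preserving symmetry. It is neither an automorphism nor an anti-automorphism. Taking Carnot groups as factors, we see that Theorem~\ref{th-all}\,(3) fails without the assumption on $\chi$. Now take $G_1=G_2=\mathrm{SU}_2$ with bi-invariant Riemannian metrics. Then $\Hv=0$, and $(s_\psi,S)$ is a symmetry for $\psi(p_1,p_2)=(p_1,-p_2)$. So Theorem~\ref{th-converse} fails if both conditions~(i) and~(ii) are omitted.
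\end{example}

\begin{remark}
The passage from $S$ to $\widehat S$ in Theorem~\ref{th-all} cannot be avoided. Already on the Euclidean plane, rotating each point $x$ by the angle $|x|^2$ gives a cost-preserving symmetry. For Carnot groups of step at least three with reducible $\chi$, Theorem~\ref{th-all} shows that $\widehat S$ is determined by a solution $(A,B)$ of~\eqref{eq-squares}. We do not determine which solutions occur in that case.
\end{remark}

\end{document}
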